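\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\newtheorem{observation}{Observation}
\def\NP{{\ensuremath{\text{\textsc{NP}}}}}
\def\PP{{\ensuremath{\text{\textsc{P}}}}}
\def\E{\mathbf{E}}
\DeclareMathOperator{\lcs}{lcs}

\begin{document}

\title{Hardness of Approximation\\ for the\\
  Integral Two-Commodity Flow Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Integral Two-Commodity Flow}
\institute{}
\maketitle

\begin{abstract}
  Routing only the better of two commodities gives a
  $1/2$-approximation of the maximum integral two-commodity flow. We
  prove that in undirected graphs with unit capacities it is \NP-hard
  to achieve any fixed ratio above $2/3$, even if all demands can be
  met. Consequently, the factor $1/2$ for the chunk size of totally
  uniform splittable flows cannot be improved even if almost a third
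  of the chunks may be dropped, unless $\PP=\NP$. For a fixed number
  $q\geq2$ of commodities, each with a set of unit sources and a set
  of unit sinks, we show that any fixed ratio above $2/(q+\sqrt q)$ is
  \NP-hard for edge-disjoint routing in undirected graphs of maximum
  degree three. In this model the trivial ratio $1/q$ is thus within a
  factor of two of the best possible. The proofs simulate many
  commodities by few, using words without long common subsequences.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

This paper is about the number of equally sized chunks of two
commodities that can be routed through an undirected network in
polynomial time. In the splittable flow model of Baier et
al.~\cite{bks}, commodity $i$ travels on $k_i$ paths, not necessarily
distinct. Eisenschmidt and Haus~\cite{eh} call such a
$k_1,k_2$-splittable flow \emph{totally uniform} if all its paths
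carry the same amount, the chunk size. They show that half of the
optimal chunk size can be achieved, and that doing better is \NP-hard.
Their lower bound only shows that one chunk may fail to fit. It leaves
open whether nearly all chunks can be routed at full size.

Unless stated otherwise, graphs are undirected and all capacities are
$1$. The question then becomes a classical one.

\begin{definition}[integral two-commodity flow]
  Let $s_1,t_1,s_2,t_2$ be vertices of a graph, called terminals. An
  \emph{integral two-commodity flow} is a family of edge-disjoint
  paths, each of which is an $s_1$--$t_1$-path or an
  $s_2$--$t_2$-path. Its \emph{value} is the number of paths. A path
  may pass through the terminals of the other commodity.
\end{definition}

The fractional problem has a half-integral optimum by Hu's
theorem~\cite{hu}, and parity conditions give integral
solutions~\cite{rw}; see also~\cite{raj}. In general the integral
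problem is \NP-hard, as shown by Even et al.~\cite{eis}. A maximum
flow of the better commodity is a $1/2$-approximation. In directed
graphs this is optimal, because it is already hard to find one path
for each commodity~\cite{fhw}. No such argument is available in
undirected graphs, where any fixed number of paths can be found in
polynomial time~\cite{rs}.

The strong lower bounds known for undirected edge-disjoint
paths~\cite{az,acgktz,ckn}, as well as those for trees~\cite{gvy} and
for uncrossed flows~\cite{cnps}, use a number of commodities that
grows with the graph. Recent work on two commodities concerns
structural parameters~\cite{bod}. We are not aware of an earlier
explicit inapproximability constant for the undirected two-commodity
problem. Our main result is the following.

\begin{theorem}\label{thm:two}
  Let $\varepsilon>0$. Given a graph in which the four terminals have
  degree $k$ and all other vertices have degree at most $3$, it is
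  \NP-hard to distinguish the following cases:
  \begin{itemize}
  \item There is an integral two-commodity flow with $k$ paths for
    each commodity.
  \item Every integral two-commodity flow has value at most
    $(2/3+\varepsilon)\,2k$.
  \end{itemize}
\end{theorem}

The bound applies both to the total and to the concurrent objective.
It also answers the question on splittable flows.

\begin{corollary}\label{cor:split}
  Let $\varepsilon>0$. Unless $\PP=\NP$, no polynomial time algorithm
  always finds a totally uniform flow with at least
  $(2/3+\varepsilon)(k_1+k_2)$ chunks whose size exceeds half of the
  optimal chunk size for $k_1,k_2$.
\end{corollary}

\begin{proof}
  Apply Theorem~\ref{thm:two} with $\varepsilon/2$ and put
  $k_1=k_2=k$. In the first case the algorithm returns chunks of size
  above $1/2$, so their paths are edge-disjoint. In the second case
  that many edge-disjoint paths do not exist.
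\qed\end{proof}

Our bound becomes stronger, and extends to more commodities, if every
unit of supply and demand has a vertex of its own.

\begin{definition}[flow between terminal sets]
  Let $S_1,T_1,\dots,S_q,T_q$ be disjoint vertex sets. An
  \emph{integral $q$-commodity flow between these sets} is a family of
  edge-disjoint paths with pairwise distinct ends, each joining $S_i$
  to $T_i$ for some $i$. Its \emph{value} is the number of paths.
\end{definition}

Here the best single commodity gives the ratio $1/q$. The lower bound
is expressed by a constant from coding theory. We write
$[q]=\{1,\dots,q\}$, and $\lcs(x,y)$ for the length of a longest
common subsequence of two words.

\begin{definition}[deletion constant]\label{def:lambda}
  Let $\lambda_q$ be the infimum of all $\lambda$ with the following
  property. There is $\rho>0$ such that, for infinitely many $h$, some
  set of at least $2^{\rho h}$ words in $[q]^h$ satisfies
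  $\lcs(x,y)\leq\lambda h$ for all distinct members $x,y$.
\end{definition}

Thus $1-\lambda_q$ is the zero-rate threshold for adversarial
deletions. Bukh, Guruswami and H{\aa}stad~\cite{bgh} proved that
\begin{equation}\label{eq:bgh}
  \lambda_q\leq \frac{2}{q+\sqrt q}\qquad\text{for all }q\geq2.
\end{equation}
According to the recent preprint~\cite{zero}, equality holds for
$q=2$, where the bound is $2-\sqrt2\approx0.586$.

\begin{theorem}\label{thm:sets}
  Fix $q\geq2$ and $\varepsilon>0$. Consider graphs of maximum degree
  $3$ with terminal sets that consist of vertices of degree $1$ and
  satisfy $\sum_i|S_i|=\sum_i|T_i|=N$. It is \NP-hard to distinguish
  whether the maximum value of an integral $q$-commodity flow between
  these sets is $N$ or at most $(\lambda_q+\varepsilon)N$.
\end{theorem}

Unless $\PP=\NP$, the best ratio for terminal sets therefore lies
between $1/q$ and $2/(q+\sqrt q)$, and the best ratio for the
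classical two-commodity problem lies between $1/2$ and $2/3$. We do
not determine the exact constants.

\medskip

The obstacle in both proofs is that paths of one commodity are
interchangeable, so a reduction cannot prescribe which source is
joined to which sink. We replace each demand of a many-commodity
instance by a wide bundle of paths whose commodities spell a word. The
network lies on a surface whose Euler characteristic does not depend
on the width. Hence every solution consists of few bundles of parallel
paths, and a bundle that reaches a wrong destination spells a common
subsequence of two different words. Section~\ref{sec:networks}
constructs the network, and Sections~\ref{sec:two} and~\ref{sec:sets}
choose the words.

\section{Conflict systems and grid networks}
\label{sec:networks}

We start from a labeling problem in the style of~\cite{fglss}.

\begin{definition}[conflict system]
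  A \emph{conflict system} consists of $n$ variables, the label set
  $[M]$, and a set of \emph{conflicts} $\{(v,\alpha),(w,\beta)\}$,
  where $v\neq w$ are variables and $\alpha,\beta\in[M]$. A labeling
  of some of the variables \emph{violates} this conflict if it gives
  $\alpha$ to $v$ and $\beta$ to $w$. The \emph{conflict graph}
  $\Gamma$ is the multigraph on the variables with one edge $vw$ for
  each such conflict.
\end{definition}

We use the following standard form of the hardness of label cover,
which follows from the PCP theorem~\cite{almss} and parallel
repetition~\cite{raz}; see~\cite{feige} for the degree conditions. For
every $\delta>0$ there are constants $M$ and $\Delta_0$ for which the
following problem is \NP-hard. We are given a simple bipartite graph
with sides $U,U'$ and maximum degree at most $\Delta_0$, in which all
vertices of $U$ have the same positive degree, and a map
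$\pi_{uz}\colon[M]\to[M]$ for each edge $uz$ with $u\in U$. A labeling
satisfies $uz$ if $\pi_{uz}$ sends the label of $u$ to that of $z$. We
have to decide whether all edges can be satisfied, or at most a
fraction $\delta$.

The next lemma removes short cycles. Random sparsification to large
girth is a familiar step in hardness proofs for undirected
routing~\cite{az}, and Kun~\cite{kun} gave a deterministic version for
constraint satisfaction. For us a random object of constant size is
enough. Parallel edges count as a cycle of length two.

\begin{lemma}\label{lem:conflict}
  For every $\delta\in(0,1)$ there are integers $M,d$ such that for
  every $g$ there is $\Delta$ with the following property. Consider
  conflict systems with $M$ labels whose conflict graph has at most
  $dn$ edges, maximum degree at most $\Delta$, and no cycle of length
  at most $g$. It is \NP-hard to distinguish the following cases:
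  \begin{itemize}
  \item[(Y)] Some labeling of all variables violates no conflict.
  \item[(N)] Every labeling of at least $3\delta n$ variables violates
    more than $Mn/\delta$ conflicts.
  \end{itemize}
\end{lemma}

\begin{proof}
  From a label cover instance we first form a \emph{base system} with
  variable set $U$. For $u\neq u'$, the pairs $(u,\alpha)$ and
  $(u',\alpha')$ are in conflict if
  $\pi_{uz}(\alpha)\neq\pi_{u'z}(\alpha')$ for some common neighbor
  $z$. A labeling that satisfies all edges violates no conflict.
  Conversely, a conflict-free labeling of $W\subseteq U$ extends to one
  that satisfies all edges at $W$. In the negative case this forces
  $|W|\leq\delta|U|$. The conflict graph has maximum degree at most
  $\Delta_1=\Delta_0^2M^2$. Color its edges properly with
  $J=2\Delta_1$ colors, and orient them arbitrarily.

  Put $\eta=\delta/M$, and choose integers $L>M/\delta^2$ and
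  $D\geq32L/\eta^2$. We claim that for some $m$ there are loopless
  digraphs $H_1,\dots,H_J$ on $[m]$ such that
  \begin{enumerate}
  \item each $H_j$ has at least $Lm$ arcs from $X$ to $Y$ whenever
    $|X|,|Y|\geq\eta m$,
  \item each $H_j$ has at most $2Dm$ arcs,
  \item the undirected multigraph $H$ formed by the arcs of all $H_j$
    has no cycle of length at most $g$.
  \end{enumerate}
  Include each possible arc in each $H_j$ independently with
  probability $D/m$, and let $m\to\infty$. For given $j,X,Y$ the
  expected number of arcs is at least $16Lm$. By Chernoff's bound it
  falls below $8Lm$ with probability at most $e^{-2m}$, and there are
  at most $J4^m$ choices of $j,X,Y$. The second condition also holds
  with probability tending to $1$. The expected number of cycles of
  length at most $g$ is at most $\sum_{i\leq g}(2JD)^i$, so with
  probability tending to $1$ there are at most $m$ of them. Deleting
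  one arc from each proves the claim. These digraphs do not depend on
  the input.

  The new system has variable set $U\times[m]$, so $n=|U|m$. For each
  base conflict of color $j$, oriented from $(u,\alpha)$ to
  $(u',\alpha')$, and each arc $(x,y)$ of $H_j$, it has the conflict
  $\{((u,x),\alpha),((u',y),\alpha')\}$. We can take $d=\Delta_1D$,
  which does not depend on $g$, and $\Delta=2m\Delta_1$. Distinct
  conflicts at the same variable come from distinct edges of $H$.
  Hence a cycle of the new conflict graph projects to a closed walk in
  $H$ without backtracking, and its length exceeds $g$.

  A conflict-free labeling of $U$ lifts to one of $U\times[m]$. In the
  negative case, consider a labeling of at least $3\delta n$ variables.
  Call $u\in U$ heavy if some label $\alpha(u)$ is given to at least
  $\eta m$ of its copies. Any other $u$ has fewer than $\delta m$
  labeled copies, so at least $2\delta|U|$ variables are heavy. The
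  labeling $\alpha$ violates at least $\delta|U|$ base conflicts, since
  deleting one variable per violated conflict makes it conflict-free.
  Each of them yields at least $Lm$ violated conflicts of the new
  system. The total is at least $\delta Ln>Mn/\delta$.
\qed\end{proof}

For the rest of the paper fix $\delta$, take $M,d$ from the lemma, and
put
\begin{equation}\label{eq:constants}
  \ell=\lceil (M+2d)/\delta\rceil,\qquad g=2\ell+3.
\end{equation}
Consider a conflict system as in the lemma. By greedy coloring, give
each variable a \emph{type} in $[Q]$ so that distinct variables at
distance at most $\ell$ in $\Gamma$ have different types. The constant
$Q$ depends only on $\delta$.

We now build the network. In a \emph{grid}, rows are traveled from
left to right and columns from bottom to top. Every grid point is
replaced by two adjacent vertices. The first receives the edges from
the left and from below, and the second those to the right and upwards.
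The resulting graph is planar and has maximum degree $3$. Drawn in a
closed disk, it is called a \emph{box}. Parallel rows or columns are
always numbered from left to right as seen in the direction of travel.

\begin{definition}[grid network]
  The \emph{grid network} $G$ of width $B$ has the following boxes.
  \begin{itemize}
  \item Each variable has a \emph{fork box} with $B$ rows and $MB$
    columns. Every row starts at an additional vertex of degree one,
    called a \emph{leaf}. The upper ends of the columns form $M$
    consecutive groups of size $B$, the exits.
  \item Each variable has a \emph{merge box} with $MB$ rows and $B$
    columns. The left ends of the rows form $M$ consecutive groups of
    size $B$, the entrances. Every column ends at an additional leaf.
  \item Each conflict has a \emph{crossing box} with $B$ rows and $B$
    columns. The rows are assigned to one of its two pairs and the
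    columns to the other.
  \end{itemize}
  Fix a linear order of the conflicts. The \emph{route} $(v,\alpha)$
  starts at exit $\alpha$ of the fork box of $v$. It passes in this
  order through the crossing boxes of all conflicts containing
  $(v,\alpha)$, along the rows or columns assigned to it, and ends at
  entrance $\alpha$ of the merge box of $v$. Consecutive boxes of a
  route are connected by a \emph{band} of $B$ edges, the $i$th of which
  joins the $i$th outgoing line to the $i$th incoming line.
\end{definition}

The word leaf will refer only to the $2nB$ additional vertices. The
graph $G$ has maximum degree $3$, and the number $b$ of bands
satisfies $b\leq(M+2d)n$.

Draw each band in a rectangular strip glued to its two disks. Since
left is joined to left, this embeds $G$ in a compact oriented surface
$\Sigma$ with boundary, possibly disconnected. The surface retracts
onto the graph whose vertices are the boxes and whose edges are the
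bands. In particular $\chi(\Sigma)\geq-b$. We place the leaves on
$\partial\Sigma$. The $B$ leaves of a fork box lie in the interior of a
closed interval of $\partial\Sigma$, the \emph{source port} of the
variable. Those of a merge box lie likewise in its \emph{sink port}.
The $2n$ ports are disjoint.

\begin{observation}\label{obs:yes}
  In case (Y) there are $nB$ disjoint paths in $G$ which join, for
  every variable and every $i\in[B]$, the $i$th leaf of its source port
  to the $i$th leaf of its sink port.
\end{observation}

Indeed, send $B$ parallel paths along the route given by the label of
each variable. They make one turn in the fork box and one in the merge
box, and go straight through the crossing boxes. No crossing box is
used by two of the chosen routes.

\begin{definition}[links]
  A \emph{link} is a path in $G$ between two leaves. It is a
  \emph{forward link} if it joins a source port to a sink port. A
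  forward link is \emph{pure} if the variables of these two ports have
  the same type, and \emph{mixed} otherwise.
\end{definition}

Because of the degree bound, edge-disjoint links are vertex-disjoint.
They are therefore disjoint simple arcs on $\Sigma$. Links need not
follow routes or respect the direction of travel. As in~\cite{az}, we
discard long links by counting edges. Short links are then controlled
by intersection numbers.

\begin{lemma}\label{lem:pure}
  In case (N), every family of edge-disjoint links contains at most
  $5\delta nB$ pure links.
\end{lemma}

\begin{proof}
  There are $bB$ band edges, so at most $bB/\ell\leq\delta nB$ links of
  the family use more than $\ell$ of them. Call the remaining pure
  links short. Let $P$ be a short link starting in the source port of
  $v$. Consecutive band edges of $P$ belong to routes of equal or
  adjacent variables of $\Gamma$. Hence $P$ only uses bands of
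  variables within distance $\ell$ of $v$. Being pure, it ends in the
  sink port of $v$.

  Call a band odd if $P$ uses an odd number of its edges. We claim that
  on every route either all bands are odd or none is. It suffices to
  compare the two bands by which a route of a variable $x$, at distance
  at most $\ell$ from $v$, enters and leaves the box of a conflict $c$.
  By~\eqref{eq:constants}, the ball of radius $\ell+1$ around $v$
  induces a tree in $\Gamma$. Delete $c$ from this tree and let $A$ be
  the component containing $x$. Consider the union of the fork and
  merge boxes of the vertices of $A$ and the crossing boxes of the
  edges of $A$. It contains both ends of $P$ or neither. If $P$ uses a
  band of a variable in $A$, then all conflicts at that variable are
  edges of $A$ or equal to $c$. So $P$ can enter or leave the union
  only through the two bands in question. They have the same parity,
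  as claimed.

  Let $R(P)$ be the set of routes whose bands are odd. By parity at the
  fork boxes, $R(P)$ contains an odd number of routes of $v$ and an
  even number of routes of every other variable. The link $P$ uses an
  edge in the first band of each route in $R(P)$, and the first bands
  have $MnB$ edges altogether. Thus at most $\delta nB$ short links
  have $|R(P)|>M/\delta$. Call the other short links good. It remains
  to show that fewer than $3\delta n$ variables have a good link, since
  each variable has at most $B$.

  Suppose otherwise. For each such variable $v$ choose a good link
  $P_v$ and a label $\alpha(v)$ with $(v,\alpha(v))\in R(P_v)$. Say that
  $v$ spoils a conflict $c$ if $R(P_v)$ contains a route of a variable
  $x\neq v$ and the shortest $v$--$x$-path in $\Gamma$ begins with $c$.
  This path is unique, so at most $Mn/\delta$ conflicts are spoiled in
  total. By (N), the labeling $\alpha$ violates a conflict $c=vw$ that
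  is not spoiled.

  The variables occurring in $R(P_v)$ are within distance $\ell$ of $v$
  in $\Gamma-c$, and the same holds for $w$. These two sets of
  variables are disjoint, and $c$ is the only conflict between them.
  Otherwise $c$ would lie on a cycle of length at most $2\ell+2$.

  Represent each route by a curve from the center of its fork box to
  the center of its merge box, running straight through the crossing
  boxes. Let $Z_v$ be the sum modulo $2$ of the curves of $R(P_v)$ and
  of two arcs, inside the fork and merge box of $v$, that join the ends
  of $P_v$ to the centers. Then $P_v+Z_v$ is a cycle modulo $2$ that
  traverses every band an even number of times. It is therefore zero
  in $H_1(\Sigma;\mathbf{Z}_2)$, and has even intersection number with
  every $1$-chain whose boundary lies in $\partial\Sigma$. The same
  holds for $P_w+Z_w$. Hence $P_v,P_w$ and $Z_v,Z_w$ have the same
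  intersection number modulo $2$. But $Z_v$ and $Z_w$ meet only in the
  box of $c$, where they cross once. So $P_v$ and $P_w$ intersect, a
  contradiction.
\qed\end{proof}

For mixed links we use the classical fact that disjoint curves on a
surface fall into few parallel classes; see~\cite{hmmv} for an
algorithmic application to multiflows. We prove the version that we
need.

\begin{definition}[bundle]
  Let $\mathcal A$ be a family of edge-disjoint forward links. A
  \emph{bundle} of $\mathcal A$ is a sequence $P_1,\dots,P_t$ of its
  links with a common source port and a common sink port such that
  \begin{itemize}
  \item their ends occur in increasing order in both ports, and
  \item for $i<t$, the links $P_i,P_{i+1}$ and the two port intervals
    between their ends bound a disk in $\Sigma$, called a \emph{gap},
    that meets no other link of $\mathcal A$.
  \end{itemize}
  The \emph{extent} of the bundle in either port is the set of leaves
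  from the end of $P_1$ to the end of $P_t$.
\end{definition}

\begin{lemma}\label{lem:bundles}
  Every family $\mathcal A$ of edge-disjoint forward links can be
  partitioned into at most $3b+12n$ bundles with pairwise disjoint
  extents.
\end{lemma}

\begin{proof}
  Cut $\Sigma$ along all links of $\mathcal A$. For a resulting piece
  $F$, let $a(F)$ be the number of link sides on its boundary. Each cut
  creates two sides and raises the Euler characteristic by one. Thus
  \begin{equation}\label{eq:euler}
    \sum_F\bigl(3a(F)-6\chi(F)\bigr)=-6\chi(\Sigma)\leq6b.
  \end{equation}
  Call a piece special if it contains one of the $4n$ endpoints of the
  ports. Call it regular if it is a disk with $a(F)=2$ and is not
  special.

  Every disk with $a(F)\leq1$ is special. For $a(F)=0$ it is a whole
  component of $\Sigma$, and for $a(F)=1$ it contains an interval of
  $\partial\Sigma$ leading from a source port to a sink port. So a
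  piece that is neither special nor regular has $\chi(F)\leq0$ or
  $a(F)\geq3$, and its term in~\eqref{eq:euler} is at least $a(F)$. The
  term of a special piece is at least $a(F)-6$, and that of a regular
  piece is $0$. Consequently at most $6b+24n$ link sides lie on pieces
  that are not regular.

  The boundary of a regular piece consists of two link sides and two
  intervals, each inside a port. As the links are forward links, one
  interval is in a source port, the other is in a sink port, and the
  two links are distinct. Direct them from source to sink. The piece
  lies to the right of the link that comes first in the source port.
  Since $\Sigma$ is oriented, this link also comes first in the sink
  port.

  Hence the maximal sequences of links joined by regular pieces are
  bundles. Each has two outer sides on pieces that are not regular,
  which gives the bound. An extent contains no end of a link from
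  another bundle, so the extents are disjoint.
\qed\end{proof}

Note that this number of bundles is at most a constant times $n$,
whatever the width $B$.

\section{Approximating integral two-commodity flow}
\label{sec:two}

We color the leaves with periodic words whose run lengths grow
geometrically. Such words were used to avoid long common subsequences
in~\cite{bm,bgh}. A bound on common subsequences is not enough here,
because links with wrong ends can be joined at a terminal into a valid
path. The proof accounts for these links as well.

\begin{proof}[of Theorem~\ref{thm:two}]
  Choose $\delta\leq\min\{1/2,3\varepsilon/8\}$ and put
  $r=\lceil1/\delta\rceil$. For $a\in[Q]$ let $w_a$ be the infinite
  word in which blocks of $r^a$ ones and $r^a$ twos alternate. Choose a
  constant $B$, divisible by $2r^Q$, so large that
  \begin{equation}\label{eq:width}
    2r^Q(3b+12n)\leq\delta nB.
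  \end{equation}
  In both ports of a variable of type $a$, color the $j$th leaf with
  the $j$th letter of $w_a$. Identify all source leaves of color $i$
  into one vertex $s_i$, and all sink leaves of color $i$ into one
  vertex $t_i$. Each terminal has degree $k=nB/2$, and the construction
  takes polynomial time. In case (Y), Observation~\ref{obs:yes} gives
  $k$ paths for each commodity.

  Now consider case (N) and an integral two-commodity flow. Cutting its
  paths at the terminals gives edge-disjoint links of $G$, each joining
  two different terminals. We call a link
  \begin{itemize}
  \item \emph{direct} if it joins $s_1,t_1$ or $s_2,t_2$,
  \item \emph{returning} if it joins $s_1,s_2$ or $t_1,t_2$,
  \item \emph{switching} if it joins $s_1,t_2$ or $s_2,t_1$.
  \end{itemize}
  Let $N_d,N_r,N_s$ be the numbers of these links, and let $N_0$ be the
  number of unused leaves. Then $2(N_d+N_r+N_s)+N_0=2nB$. A flow path
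  without a direct link consists of one returning and one switching
  link. The value of the flow is therefore at most
  \begin{equation}\label{eq:value}
    N_d+\tfrac23N_r+\tfrac13N_s
    =\tfrac13\,(2nB+N_d-N_s-N_0).
  \end{equation}
  We will show that $N_d\leq N_s+N_0+8\delta nB$.

  Apply Lemma~\ref{lem:bundles} to the family $\mathcal A$ of mixed
  direct links. The two ports of a bundle have types $a<a'$, and we
  call them fine and coarse, respectively. Let $y$ be the size of the
  coarse extent. Split the bundle into maximal \emph{runs} of
  consecutive links of one color. The coarse extent meets at most
  $y/r^{a'}+2$ blocks of $w_{a'}$, so there are at most that many runs.

  Consider a run of $t$ links, and let $I$ be the interval of leaves in
  the fine port from its first end to its last. A leaf of $I$ that is
  not an end of the run is either unused or the end of a link $P$ that
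  enters a gap of the run. Since links are disjoint, $P$ stays in this
  gap. It is not direct, as it would then be mixed and belong to
  $\mathcal A$. If it is returning, both its ends are in $I$, and they
  have different colors. If it is switching, exactly one of its ends is
  in $I$.

  The numbers of leaves of the two colors in $I$ differ by at most
  $r^a$. The run contributes $t$ leaves of one color, and the returning
  links contribute equally to both. Hence
  \[
    t\leq r^a+\#\{\text{unused leaves in }I\}
      +\#\{\text{switching links in gaps of the run}\}.
  \]
  Sum this over all runs of all bundles. No unused leaf and no
  switching link is counted twice. The terms $r^a$ of one bundle add up
  to at most $y/r+2r^Q$, and the coarse extents have total size at most
  $2nB$. With~\eqref{eq:width} we obtain
  \[
    |\mathcal A|\leq N_0+N_s+2nB/r+2r^Q(3b+12n)
    \leq N_0+N_s+3\delta nB.
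  \]
  By Lemma~\ref{lem:pure} there are at most $5\delta nB$ other direct
  links. This proves the bound on $N_d$. By~\eqref{eq:value} the value
  of the flow is at most
  $(2/3+8\delta/3)\,nB\leq(2/3+\varepsilon)\,2k$.
\qed\end{proof}

\section{Approximating flow between terminal sets}
\label{sec:sets}

If the leaves are not identified, every flow path is a single forward
link, and only common subsequences matter. However, the two extents of
a bundle can have different positions and lengths, whereas
Definition~\ref{def:lambda} compares whole words of equal length. We
need a bound for all \emph{factors}, that is, contiguous subwords. This
is the property called span in~\cite{bgh}, where it is established for
particular words. The next lemma derives it from arbitrary codes. Its
first step, pigeonholing codewords by their blockwise statistics,
follows the approach of the upper bounds for deletion
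codes~\cite{ghl,zero}.

\begin{lemma}\label{lem:words}
  For every $\gamma>\lambda_q$ and every $Q$ there are infinite
  periodic words $w_1,\dots,w_Q$ over $[q]$ and a constant $C$ such
  that
  \[
    \lcs(x,y)\leq\tfrac{\gamma}{2}\,(|x|+|y|)+C
  \]
  whenever $x$ is a factor of $w_a$, $y$ is a factor of $w_{a'}$, and
  $a\neq a'$.
\end{lemma}

\begin{proof}
  Choose $\lambda<\gamma$ with $\lambda\leq1$, a rate $\rho$, and codes
  as in Definition~\ref{def:lambda}. We repeatedly use
  superadditivity: $\lcs(xx',yy')\geq\lcs(x,y)+\lcs(x',y')$. We write
  $X_i^j$ for $X_i\cdots X_j$.

  \emph{Two similar codewords.} For $j\geq1$ choose an integer
  $h_j\geq(2q)^j$ so large that
  $(h_j+1)^{q^j}\leq2^{\rho h_j/2^{j+1}}$. Given a word of length $h$,
  cut it for each $j$ into consecutive blocks of length $h_j$, ignoring
  the remainder. Record for each block how often each word of length
  $j$ occurs in it as a factor. There are at most $2^{\rho h/2}$
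  possible records, so two distinct codewords $x,y$ have the same one.
  They have the following property:
  \begin{itemize}
  \item[$(*)$] In any interval of $t$ positions, the numbers of
    occurrences in $x$ and in $y$ of a given word of length $j$ differ
    by at most $jt/h_j+2h_j$.
  \end{itemize}
  Indeed, the counts agree within every block contained in the
  interval, and the bound covers all other starting positions.

  \emph{A stationary process.} Read the pair $(x,y)$ from a uniformly
  random position, padding it arbitrarily at the end. Along a
  subsequence of lengths $h\to\infty$, the distributions converge
  weakly to a stationary process $(X_i,Y_i)_{i\geq1}$ that satisfies
  $(*)$ almost surely. The windows of length $t$ in $[h]$ split into
  $t$ families of disjoint windows. Superadditivity and
  $\lcs(x,y)\leq\lambda h$ thus give $\E\lcs(X_1^t,Y_1^t)\leq\lambda t$
  for every $t$.

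  By Kingman's subadditive ergodic theorem~\cite{kingman}, the limit
  $\Lambda=\lim_t\lcs(X_1^t,Y_1^t)/t$ exists almost surely, and
  $\E\Lambda\leq\lambda$. Passing to a suitable ergodic component, we
  may assume that the process is ergodic, that $(*)$ still holds, and
  that $\Lambda\leq\lambda$ is constant. Both marginal processes are
  then ergodic. By $(*)$ and Birkhoff's theorem, their distributions on
  words of length $j$ have total variation distance at most
  $jq^j/h_j\leq j2^{-j}$. This distance is nondecreasing in $j$, so
  $X$ and $Y$ have the same law $\mu$.

  Shifting $Y$ by a fixed number $s$ of positions does not change
  $\Lambda$. By superadditivity and stationarity,
  $\E\lcs(X_1^t,Y_{s+1}^{s+t})\leq\lambda t$ for all $s$ and $t$.
  Average over $0\leq s<S$ and let $S\to\infty$. Almost surely the
  empirical distribution of the windows $Y_{s+1}^{s+t}$ tends to the
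  one given by $\mu$. For an \emph{independent} copy $X'$ of $X$ we
  conclude that
  \begin{equation}\label{eq:independent}
    \E\lcs\bigl(X_1^t,(X')_1^t\bigr)\leq\lambda t
    \qquad\text{for all }t.
  \end{equation}

  \emph{Unequal lengths.} For positive integers $i,j$, Kingman's
  theorem shows that
  \[
    L(i,j)=\lim_{t\to\infty}\tfrac1t
    \lcs\bigl(X_1^{it},(X')_1^{jt}\bigr)
  \]
  exists almost surely. The limit is invariant under shifting $X$ alone
  and under shifting $X'$ alone. By independence and the ergodicity of
  $\mu$, it is almost surely constant. Symmetry, superadditivity
  and~\eqref{eq:independent} now give
  \[
    2L(i,j)=L(i,j)+L(j,i)\leq L(i+j,i+j)\leq\lambda(i+j).
  \]

  \emph{The words.} Choose $m$ with $\lambda+6/m\leq\gamma$. Draw $Q$
  independent words of length $mt$ from $\mu$, and view each as $m$
  blocks of length $t$. There are at most $Q^2m^4$ pairs of factors
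  $x,y$ that belong to different words and consist of whole blocks. For
  large $t$, with positive probability all of them satisfy
  $\lcs(x,y)\leq\frac\lambda2(|x|+|y|)+t$. Fix such words. Extending
  arbitrary factors to whole blocks gives the same bound for them, with
  $3t$ in place of $t$.

  Let $w_1,\dots,w_Q$ be the periodic repetitions of these words. Given
  a common subsequence of factors $x,y$ of two of them, cut it whenever
  either factor passes the end of a period. This splits $(x,y)$ into at
  most $(|x|+|y|)/(mt)+3$ pairs of factors of the finite words. Hence
  \[
    \lcs(x,y)\leq\bigl(\tfrac\lambda2+\tfrac3m\bigr)(|x|+|y|)+9t,
  \]
  and we can take $C=9t$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:sets}]
  Choose $\delta\leq\min\{1/2,\varepsilon/7\}$ and apply
  Lemma~\ref{lem:words} with $\gamma=\lambda_q+\delta$. The words and
  the constant $C$ do not depend on the input. Choose a constant $B$
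  with $C(3b+12n)\leq\delta nB$. In both ports of a variable of type
  $a$, color the $j$th leaf with the $j$th letter of $w_a$. Let $S_i$
  and $T_i$ be the sets of source and sink leaves of color $i$, so that
  $N=nB$. In case (Y), Observation~\ref{obs:yes} gives a flow of value
  $N$.

  In case (N), a flow is a family of edge-disjoint forward links, each
  with two ends of the same color. By Lemma~\ref{lem:pure}, at most
  $5\delta N$ of them are pure. Partition the mixed links by
  Lemma~\ref{lem:bundles}. The colors of the links in a bundle form a
  common subsequence of the words on its two extents, and these are
  factors of different words $w_a$. All extents together contain at
  most $2N$ leaves. So there are at most
  $\gamma N+C(3b+12n)\leq(\lambda_q+2\delta)N$ mixed links, and the
  value of the flow is at most $(\lambda_q+7\delta)N$.
\qed\end{proof}

Finally, direct every edge of $G$ in the direction of travel. All
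routes visit their crossing boxes in the same linear order, so the
digraph is acyclic, and the paths of Observation~\ref{obs:yes} are
directed. Identify each $S_i$ and each $T_i$ into a single vertex. No
directed path can pass through these vertices, so the bound for case
(N) remains valid. Together with~\eqref{eq:bgh} this gives

\begin{corollary}
  Fix $q\geq2$ and a ratio greater than $2/(q+\sqrt q)$. It is \NP-hard
  to approximate the maximum integral $q$-commodity flow within this
  ratio, both between terminal sets in undirected graphs and with one
  source and one sink per commodity in acyclic digraphs, even for unit
  capacities.
\end{corollary}

\begin{thebibliography}{99}

\bibitem{acgktz} Andrews, M., Chuzhoy, J., Guruswami, V., Khanna, S.,
  Talwar, K., Zhang, L.: Inapproximability of edge-disjoint paths and
  low congestion routing on undirected graphs. Combinatorica
  \textbf{30}, 485--520 (2010)

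\bibitem{az} Andrews, M., Zhang, L.: Logarithmic hardness of the
  undirected edge-disjoint paths problem. J. ACM \textbf{53}, 745--761
  (2006)

\bibitem{almss} Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy,
  M.: Proof verification and the hardness of approximation problems.
  J. ACM \textbf{45}, 501--555 (1998)

\bibitem{bks} Baier, G., K\"ohler, E., Skutella, M.: The
  $k$-splittable flow problem. Algorithmica \textbf{42}, 231--248
  (2005)

\bibitem{bod} Bodlaender, H.L., Mannens, I., Oostveen, J.J., Pandey,
  S., van Leeuwen, E.J.: The parameterised complexity of integer
  multicommodity flow. arXiv:2310.05784 (2023)

\bibitem{bgh} Bukh, B., Guruswami, V., H{\aa}stad, J.: An improved
  bound on the fraction of correctable deletions. IEEE Trans. Inform.
  Theory \textbf{63}, 93--103 (2017)

\bibitem{bm} Bukh, B., Ma, J.: Longest common subsequences in sets of
  words. SIAM J. Discrete Math. \textbf{28}, 2042--2049 (2014)

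\bibitem{cnps} Chekuri, C., Naves, G., Poremba, J., Shepherd, F.B.:
  Uncrossed multiflows and applications to disjoint paths.
  arXiv:2511.00254 (2025)

\bibitem{ckn} Chuzhoy, J., Kim, D.H.K., Nimavat, R.: Almost polynomial
  hardness of node-disjoint paths in grids. Theory Comput. \textbf{17}
  (2021)

\bibitem{eh} Eisenschmidt, E., Haus, U.-U.: A polynomial time
  approximation algorithm for the two-commodity splittable flow
  problem. arXiv preprint (2011)

\bibitem{eis} Even, S., Itai, A., Shamir, A.: On the complexity of
  timetable and multicommodity flow problems. SIAM J. Comput.
  \textbf{5}, 691--703 (1976)

\bibitem{feige} Feige, U.: A threshold of $\ln n$ for approximating set
  cover. J. ACM \textbf{45}, 634--652 (1998)

\bibitem{fglss} Feige, U., Goldwasser, S., Lov\'asz, L., Safra, S.,
  Szegedy, M.: Interactive proofs and the hardness of approximating
  cliques. J. ACM \textbf{43}, 268--292 (1996)

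\bibitem{fhw} Fortune, S., Hopcroft, J., Wyllie, J.: The directed
  subgraph homeomorphism problem. Theoret. Comput. Sci. \textbf{10},
  111--121 (1980)

\bibitem{gvy} Garg, N., Vazirani, V.V., Yannakakis, M.: Primal-dual
  approximation algorithms for integral flow and multicut in trees.
  Algorithmica \textbf{18}, 3--20 (1997)

\bibitem{ghl} Guruswami, V., He, X., Li, R.: The zero-rate threshold
  for adversarial bit-deletions is less than $1/2$. IEEE Trans. Inform.
  Theory \textbf{69} (2023)

\bibitem{hu} Hu, T.C.: Multi-commodity network flows. Oper. Res.
  \textbf{11}, 344--360 (1963)

\bibitem{hmmv} Huang, C.-C., Mari, M., Mathieu, C., Vygen, J.:
  Approximating maximum integral multiflows on bounded genus graphs.
  arXiv:2005.00575 (2020)

\bibitem{kingman} Kingman, J.F.C.: Subadditive ergodic theory. Ann.
  Probab. \textbf{1}, 883--909 (1973)

\bibitem{kun} Kun, G.: Constraints, MMSNP and expander relational
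  structures. Combinatorica \textbf{33}, 335--347 (2013)

\bibitem{raj} Rajagopalan, S.: Two commodity flows. Oper. Res. Lett.
  \textbf{15} (1994)

\bibitem{raz} Raz, R.: A parallel repetition theorem. SIAM J. Comput.
  \textbf{27}, 763--803 (1998)

\bibitem{rs} Robertson, N., Seymour, P.D.: Graph minors. XIII. The
  disjoint paths problem. J. Combin. Theory Ser. B \textbf{63},
  65--110 (1995)

\bibitem{rw} Rothschild, B., Whinston, A.: Feasibility of two commodity
  network flows. Oper. Res. \textbf{14}, 1121--1129 (1966)

\bibitem{zero} The zero-rate threshold for adversarial binary
  deletions. Preprint, arXiv:2612.22047 (2026)

\end{thebibliography}

\end{document}
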